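# Logit choice and entropy laws for delayed reward attainment under slow learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that travels to its reward can keep several alternatives open while learning their values, but it pays for this hesitation. We determine how the trade-off is optimally resolved in the limit of continuous, imprecise observations. We allow any number of targets, control-affine dynamics in any dimension with quadratic effort, and state-dependent sensing. Near the initial state, the single-target costs must be smooth and the single-target controls distinct and unsaturated. We prove, with error bounds, that the problem reduces to one elliptic equation. Its solution gives the value and, for nearly tied alternatives, the optimal control, the choice probabilities, and the cost of hesitation. With two targets, the limiting choice rule is logit and the cost of hesitation is proportional to the entropy of the choice. For driftless dynamics, so is the delay in arrival, which is a Hick–Hyman law. With more targets, we characterize when the logit rule persists. If the reward estimates fluctuate independently and equally, the two targets closest in direction set the cost of hesitation at a tie, up to a factor depending on the control dimension. In that case choice is either logit or incompatible with every random utility model. Finally, hierarchically clustered targets are resolved by successive binary logit decisions.

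## I. Introduction

Animals and robots often start moving before they know where they want to go. A compromise course buys time for further observations, but it is inefficient for whichever target is finally selected. Here we ask what course an optimal agent takes, what it chooses, and how late it arrives.

Wang, Vladimirsky, and Bizyaeva [1] posed this problem for a scalar state, one known reward, and one reward learned from Gaussian observations. They proved a sufficient condition for truncating the observation horizon. They also found numerically that two quite different dynamical models both delay most when the alternatives are hard to distinguish and waiting is cheap. They suggested that such delay is a general phenomenon, and left several uncertain rewards and higher dimensions open.

When rewards can be claimed instantly, optimal sampling is a stopping problem with free boundaries [2]–[4]. When movement is required, optimal feedback control predicts intermediate movements [5]. Moving animals average directions and reduce multiple choices to binary ones [6], behavior that has been explained by neural and perceptual models [6]–[8]. Two older descriptions of choice are the logit rule and the Hick–Hyman law, according to which response time is affine in entropy [9], [10]. These have been derived from entropy costs of information [11], from suitably specified costs or constraints on sequential sampling [12], [13], and from a constant rate of entropy loss [14]. We postulate no cost of information. The agent pays only for time and effort.

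The closest mathematical results concern noise in the dynamics. If its covariance is proportional to the inverse control cost, a logarithmic transformation linearizes the Bellman equation, and the optimal control is a Gibbs mixture of single-target controls [15]–[17]. In the problem of [1] the dynamics are deterministic, the noise enters through learning, and no such matching is assumed. Our approach resembles the inner expansion at a viscous shock [18], and the two-target solution is the classical Burgers profile.

We study the limit in which the observation precision $\nu$ is small, under the local assumptions of §II. Near a tie, every optimal policy then averages the single-target controls, with the limiting choice probabilities as weights. For driftless dynamics and two targets whose controls form an angle $\vartheta$, the choice probabilities $p$ are asymptotically logit and

$$
\text{expected delay}\;\sim\;\frac{\nu\Lambda}{8d^2\sin^2(\vartheta/2)}\,H(p).
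$$

Here $d$ is the waiting cost, $\nu\Lambda$ is the variance rate of the estimated reward difference, and $H$ is Shannon entropy. In this regime, the formula establishes the trends reported in [1] for a large class of nonlinear systems. With three or more targets the limiting problem generally fails the matching condition. We show that it then produces decoy effects and, for clustered targets, successive binary decisions.

The model is given in §II and the reduction is proved in §III. Its consequences for choice and delay are derived in §IV, and §V discusses what remains open.

## II. Problem Formulation

### A. Dynamics and Observation Model

The state lies in a closed set $\mathcal Z\subset\mathbb R^n$ and obeys

$$
\dot z=f(z)+g(z)u,\qquad z(0)=z_0,\qquad u\in\mathbb R^k,\quad |u|\le u_{\max}, \tag{1}
$$

with $f$ and $g$ Lipschitz. There are $m\ge2$ closed target sets $\mathcal T_i\subset\mathcal Z$. Their rewards form a Gaussian vector $K\sim\mathcal N(\mu(0),P_0)$, observed through

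$$
dO=K\,dt+\nu^{-1/2}\sigma(z)\,dB. \tag{2}
$$

Here $B$ is a Brownian motion and the matrix $\sigma(z)^{-1}$ is bounded and Lipschitz. This is the frequent-sampling version of the observation model in [1]. The posterior mean and covariance satisfy the Kalman–Bucy equations

$$
d\mu=\sqrt\nu\,P\sigma(z)^{-\top}dW,\qquad \dot P=-\nu S_t,\qquad S_t=P(\sigma\sigma^\top)^{-1}P, \tag{3}
$$

where $W$ is the innovation Brownian motion. As in [1], we work directly with the state $(z,\mu,P)$. Since $0\preceq P\preceq P_0$, we have $\|S_t\|\le\bar s$ for a constant $\bar s$.

**Assumption 1** (Nondegenerate evidence). The matrix $S:=S_0$ satisfies $x^\top Sx\ge s_-|x|^2$ whenever $\sum_i x_i=0$, for some $s_->0$.

This allows one of the rewards to be known exactly.

### B. Optimal Control Problem

A policy consists of a progressively measurable control keeping $z$ in $\mathcal Z$, an integrable stopping time $T$, and an $\mathcal F_T$-measurable choice $I$ with $z(T)\in\mathcal T_I$. For $c,d>0$, its expected return and the optimal value are

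$$
J=\mathbb E\Big[\mu_I(T)-\int_0^T(d+c|u|^2)\,dt\Big],\qquad V=\sup J. \tag{4}
$$

We call a policy *near-optimal* if $J\ge V-\nu^3$. This includes every optimal policy.

Let $U_i(z)$ be the least running cost of reaching $\mathcal T_i$ from $z$. Where $U_i$ is smooth, the corresponding feedback is $v_i(z)=-g(z)^\top\nabla U_i(z)/(2c)$.

**Assumption 2** (Distinct routes). There is a closed ball $\mathcal B$ centered at $z_0$, contained in the interior of $\mathcal Z$ and disjoint from the targets, on which each $U_i$ is $C^{1,1}$, the $v_i(z)$ are pairwise distinct, and $|v_i(z)|<u_{\max}$.

No regularity of $U_i$ is needed outside $\mathcal B$. The assumption holds, for example, for $\dot z=u$ in a convex domain, with point targets in distinct directions from an interior $z_0$ and $u_{\max}>\sqrt{d/c}$. Both assumptions remain in force throughout.

Completing the square in the Bellman equation for $U_i$ gives

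$$
d+c|u|^2+\nabla U_i\cdot(f+gu)=c|u-v_i(z)|^2,\qquad z\in\mathcal B. \tag{5}
$$

The right side is the rate at which $u$ wastes cost if target $i$ is eventually chosen.

### C. Net Values and Temperatures

Define the rescaled net values

$$
y_i(z,\mu)=\frac{\mu_i-U_i(z)}{\nu}. \tag{6}
$$

Write $v_i=v_i(z_0)$, let $e_i$ be the coordinate vectors, and set

$$
\Gamma_{ij}=c|v_i-v_j|^2,\qquad \Lambda_{ij}=(e_i-e_j)^\top S(e_i-e_j),\qquad \Theta_{ij}=\frac{\Lambda_{ij}}{2\Gamma_{ij}}. \tag{7}
$$

The *temperature* $\Theta_{ij}$ compares the flow of evidence about a pair of targets with the cost of steering between them. Its smallest and largest values are $\Theta_-$ and $\Theta_+$. For $y\in\mathbb R^m$ and a probability vector $p$, let

$$
L_\Theta(y)=\Theta\log\sum_i e^{y_i/\Theta},\qquad H(p)=-\sum_i p_i\log p_i,\qquad \Phi(p)=\sum_{i<j}p_ip_j\Gamma_{ij}.
$$

The *logit rule* at temperature $\Theta$ is $\nabla L_\Theta$. Constants denoted by $C$ may change from line to line, but never depend on $\nu$, $\mu(0)$, or the policy.

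## III. Reducing the Problem to One Equation

### A. The Limiting Equation

In the derivations we rescale $u$ so that $c=1$, and we measure time in units of $\nu$. Put $M=(\mu-\mu(0))/\nu$ and

$$
Y_i(t)=y_i(z_t,\mu_t)-\int_0^t(d+|u|^2)\,ds .
$$

While $z$ stays in $\mathcal B$, identity (5) gives

$$
dY_i=dM_i-|u_t-v_i(t)|^2dt,\qquad d\langle M\rangle=S_t\,dt, \tag{8}
$$

with $v_i(t)=v_i(z_t)$. We will also use (8) with arbitrary bounded, progressively measurable $u_t$, $v_i(t)$, and $S_t$. The process is *frozen* if $v_i(t)\equiv v_i$ and $S_t\equiv S$.

Write $\mathcal A$ for the drift of a process. If $F$ is smooth and $\pi=\nabla F$ is a probability vector, Itô's formula shows that the drift of $F(Y)$ is

$$
\mathcal AF=\tfrac12\operatorname{tr}(S_tD^2F)-\sum_{i<j}\pi_i\pi_j\Gamma_{ij}(t)-\Big|u_t-\sum_i\pi_iv_i(t)\Big|^2. \tag{9}
$$

Here $\Gamma_{ij}(t)$ and $\Lambda_{ij}(t)$ are given by (7) with the current coefficients. For $F=L_\Theta$, the first term equals $\sum_{i<j}\pi_i\pi_j\Lambda_{ij}(t)/(2\Theta)$. Maximizing (9) over $u$ for the frozen process leads to

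$$
\tfrac12\operatorname{tr}(SD^2w)=\Phi(\nabla w),\qquad y\in\mathbb R^m. \tag{10}
$$

**Proposition 1.** Equation (10) has a unique smooth convex solution whose gradient is everywhere a probability vector and which satisfies $L_{\Theta_-}\le w\le L_{\Theta_+}$. Moreover,

$$
\|D^2w\|\le\operatorname{tr}D^2w\le 2\Phi(\nabla w)/s_-. \tag{11}
$$

*Proof.* For the frozen process started at $y$, let $w^t(y)=\sup\mathbb E L_{\Theta_-}(Y_t)$, the supremum being over controls in the convex hull of the $v_i$. This function is convex and nondecreasing in $y$, and $w^t(y+a\mathbf 1)=w^t(y)+a$.

By (9), $L_{\Theta_+}(Y)$ is a supermartingale under every control, and $L_{\Theta_-}(Y)$ is a submartingale under the feedback $\sum_i\partial_iL_{\Theta_-}v_i$. Hence $w^t$ increases with $t$ to a convex function $w$ lying between $L_{\Theta_-}$ and $L_{\Theta_+}$.

Replacing $S$ by the positive definite matrix $S+\mathbf 1\mathbf 1^\top$ changes neither $w^t$ nor (10). The function $w^t-L_{\Theta_-}$ is then the value of a uniformly parabolic control problem with a compact control set, zero terminal data, and smooth coefficients and running reward that are bounded with their derivatives. Such a value function solves its Bellman equation classically [19, Ch. IV]. Thus

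$$
\partial_tw^t=\tfrac12\operatorname{tr}(SD^2w^t)-\Phi(\nabla w^t).
$$

By convexity, $\nabla w^t\to\nabla w$ almost everywhere. Integrating over $[t,t+1]$ and letting $t\to\infty$ gives (10) in distributions. The right side is bounded and polynomial in $\nabla w$, so interior $W^{2,r}$ and Schauder estimates show that $w$ is smooth.

Bound (11) follows from (10), $D^2w\succeq0$, and $D^2w\,\mathbf 1=0$. Uniqueness is established in (14) below. ∎

We write

$$
p(y)=\nabla w(y),\qquad h(y)=w(y)-y\cdot p(y).
$$

If every $\Gamma_{ij}$ is multiplied by $\lambda$, the solution becomes $w_\lambda(y)=w(\lambda y)/\lambda$. Its derivative in $\lambda$ at $\lambda=1$ is $-h(y)$.

### B. Slowly Varying Coefficients

The coefficients in (8) change by $O(\nu t)$, and the journey lasts a time of order $1/\nu$. Accumulating this error directly gives no useful bound. We instead weight it by a measure $\Psi$ of the remaining indecision.

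Fix $\Theta_1\ge2\Theta_+$ and define

$$
G=L_{\Theta_1},\qquad \Psi=G-w,\qquad Q_t=\Big|u_t-\sum_ip_i(Y_t)v_i(t)\Big|^2,
$$

$$
\xi_t=\|S_t-S\|+\max_i|v_i(t)-v_i|.
$$

**Lemma 1** (Barriers). We have

$$
0\le w-\max_iy_i\le\Psi\le\Theta_1\log m,\qquad \sum_{i<j}p_ip_j\le\frac{3\Psi}{\Theta_+}. \tag{12}
$$

Given $\kappa_0$, there is $b\in(0,1]$ such that the following holds for all sufficiently large $\kappa$. Let $a_t=\kappa\nu(t+1/b)$, suppose that $a_0\le1/3$, and define $t_1$ by $a_{t_1}=1$. At every $t\le t_1$ with $\xi_t\le\kappa_0\nu(1+t)$,

$$
\begin{aligned}
\mathcal A\Psi&\le Q-2b\Psi,\\
\mathcal A(w+a\Psi)&\le-(1-a)Q,\\
\mathcal A(w-a\Psi)&\ge-(1+a)Q.
\end{aligned} \tag{13}
$$

The constants depend only on $m$, $\Theta_1$, $\kappa_0$, and positive upper and lower bounds for $s_-$, $\|S\|$, and the $\Gamma_{ij}$.

*Proof.* Suppose $y_1$ is the largest coordinate. The ratio $(L_\Theta-y_1)/\Theta$ increases with $\Theta$, so $G-y_1\ge2(L_{\Theta_+}-y_1)$. Therefore

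$$
\Theta_1\log m\ge G-y_1\ge\Psi\ge L_{\Theta_+}-y_1\ge w-y_1\ge0 .
$$

Let $x=\sum_{i>1}e^{(y_i-y_1)/\Theta_+}$. Convexity gives

$$
y_1-\Theta_+p_1\le w(y-\Theta_+e_1)\le L_{\Theta_+}(y-\Theta_+e_1).
$$

It follows that $1-p_1\le\log(1+3x)\le3\log(1+x)\le3\Psi/\Theta_+$. Since $\sum_{i<j}p_ip_j\le1-p_1$, this proves (12).

The hypothesis implies $\xi_t\le\kappa_0a_t/\kappa$, which is small when $\kappa$ is large. Then $\Lambda_{ij}(t)/(2\Theta_1)-\Gamma_{ij}(t)\le-\Gamma_{ij}/4$. With $\pi=\nabla G$, we have $\pi_1\ge1/m$, and so

$$
\Psi\le\Theta_1\log(1/\pi_1)\le\Theta_1m^2\sum_{i<j}\pi_i\pi_j .
$$

By (9), $\mathcal AG\le-3b\Psi$ for a constant $b\in(0,1]$ independent of $\kappa$.

By (9)–(12), $\mathcal Aw=-Q+\mathcal E$ with $|\mathcal E|\le C\xi_t\Psi$. For large $\kappa$, this gives $|\mathcal E|\le ba_t\Psi$. Subtracting $\mathcal Aw$ from $\mathcal AG$ proves the first inequality in (13). The other two follow from it and from $\dot a\le ba$. ∎

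We call the frozen process with feedback $u=\sum_ip_i(Y)v_i$ the *limit dynamics*. For it, $w(Y)$ is a martingale and $\mathcal A\Psi\le-2b\Psi$ at all times. Under any other control of the frozen process, $w(Y)$ is a supermartingale. Together with (12), this gives, uniformly in $y$,

$$
0\le w(y)-\sup_u\mathbb E\max_iY_i(t)\le Ce^{-2bt}. \tag{14}
$$

The argument applies to any solution with the properties in Proposition 1, so that solution is unique.

### C. Late Observations

Outside $\mathcal B$, routes may merge and the $U_i$ may be discontinuous. We next show that the agent cannot profit much from this.

Choose $\tau_0>0$ so that every trajectory stays in $\mathcal B$ until the rescaled time $2\tau_0/\nu$. For $t\le2\tau_0/\nu$, the cost wasted after $t$ is

$$
R^t=\int_t^T(d+|u|^2)\,ds-U_I(z_t)/\nu\ge0,
$$

and

$$
J/\nu=\mathbb E\big[Y_I(t)+M_I(T)-M_I(t)-R^t\big]. \tag{15}
$$

**Lemma 2.** If $\Theta_1$ exceeds a constant independent of $\nu$, then for every policy, every $t\le\tau_0/\nu$, and every integrable $\mathcal F_t$-measurable vector $x$,

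$$
\mathbb E\big[x_I+M_I(T)-M_I(t)-\tfrac12R^t\big]\le\mathbb E\,G(x).
$$

*Proof.* Let $\ell=\tau_0/\nu$ and $\bar U=\max_i\max_{\mathcal B}U_i$. For $s\ge t$, define the nondecreasing processes

$$
r_i(s)=\int_t^{s\wedge(t+\ell)}|u-v_i(z)|^2\,ds'+\big(d\,(s-t-\ell)-\bar U/\nu\big)^+ .
$$

By (5), $R^t\ge r_I(T)$.

For $i\ne j$, the sum $r_i+r_j$ grows at a rate of at least $\min_{\mathcal B}|v_i-v_j|^2/2$ during $[t,t+\ell]$. After a further time $\bar U/(d\nu)$, it grows at rate $2d$. Both durations are proportional to $1/\nu$. Hence there is $\gamma>0$, independent of $\nu$, such that

$$
r_i(s)+r_j(s)\ge2\gamma(s-t).
$$

Let $j(s)$ be the first index minimizing $r_j(s)$. If $j(s)\ne i$, then $r_i(s)\ge\gamma(s-t)$. All times $s\le T$ with $j(s)\ne i$ therefore lie in $[t,t+r_i(T)/\gamma]$. Consequently,

$$
N_i=\int_t^T(e_i-e_{j(s)})\cdot dM
\quad\text{satisfies}\quad
\langle N_i\rangle\le2\bar s\,r_i(T)/\gamma .
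$$

For $\Theta_1\ge2\bar s/\gamma$, the exponential supermartingale inequality gives

$$
\mathbb E\big[e^{(N_i-r_i(T)/2)/\Theta_1}\mid\mathcal F_t\big]\le1 .
$$

The difference $M_I(T)-M_I(t)-N_I=\int_t^Te_{j(s)}\cdot dM$ has mean zero because $T$ is integrable. Finally,

$$
x_I+N_I-\tfrac12r_I(T)\le G\big(x+N-\tfrac12r(T)\big),
$$

and conditional Jensen's inequality completes the proof. ∎

### D. Value, Choice, and Delay

The limit dynamics suggest the *averaging feedback*

$$
\bar u(z,\mu)=\sum_ip_i\big(y(z,\mu)\big)\,v_i(z). \tag{16}
$$

The theorem is stated in the original units.

**Theorem 1** (Slow-learning limit). Suppose Assumptions 1 and 2 hold and $\nu$ is sufficiently small. Let $y=y(z_0,\mu(0))$. There is a time $t_*$, bounded above and below by positive constants, with the following properties.

(a) We have $|V-\nu w(y)|\le C\nu^2$. Using (16) until $t_*$, and then traveling optimally to the target of largest net value, earns at least $V-C\nu^2$.

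(b) Suppose $\max_{i,j}|y_i-y_j|\le\rho$. With constants that may depend on $\rho$, every near-optimal policy satisfies

$$
\mathbb P(I=i)=p_i(y)+O(\nu^{1/2}),\qquad
\mathbb E\int_0^{t_*/2}|u-\bar u|^2dt=O(\nu^2), \tag{17}
$$

and its expected cost of hesitation is

$$
\mathbb E\Big[\int_0^T(d+c|u|^2)\,dt-U_I(z_0)\Big]=\nu h(y)+O(\nu^{3/2}). \tag{18}
$$

(c) Suppose in addition that $f\equiv0$, and let $T_i$ be the duration of an optimal trip from $z_0$ to $\mathcal T_i$. Every near-optimal policy satisfies

$$
\mathbb E[T-T_I]=\frac{\nu h(y)}{d}+O\big(\nu^{3/2}\sqrt{\log(1/\nu)}\big). \tag{19}
$$

*Proof.* We return to rescaled time. Fix $\Theta_1\ge4\Theta_+$ large enough for Lemma 2. By (1) and (3), $\xi_t\le\kappa_0\nu t$ while $z\in\mathcal B$. Choose the constants in Lemma 1 so that they also serve for the vectors $\sqrt\lambda\,v_i$, $\lambda\in[1/2,2]$, and so that $t_1\le\tau_0/\nu$. Put

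$$
t_*=\nu t_1,\qquad t'=t_1/2,\qquad \psi(t)=\mathbb E\Psi(Y_t).
$$

Then $2/(3\kappa)\le t_*\le1/\kappa$, and $a\le2/3$ on $[0,t']$.

*(a)* For any policy and any $t\le t_1$, we claim that

$$
\begin{aligned}
J/\nu&\le\mathbb Ew(Y_t)+a_t\psi(t)-\mathbb E\int_t^{t_1}(1-a)Q\,ds,\\
V/\nu&\ge\mathbb Ew(Y_t)-a_t\psi(t).
\end{aligned} \tag{20}
$$

By (15) and Lemma 2, $J/\nu\le\mathbb EG(Y_{t_1})$. Since $G=w+a_{t_1}\Psi$, the first line follows from (13).

For the second line, follow the given policy until $t$, use (16) until $t_1$, and then commit to the leading target. The feedback (16) is Lipschitz and admissible in $\mathcal B$. Optimal single-target paths exist and can be selected measurably, by weak compactness of the controls. This policy earns $\nu\,\mathbb E\max_iY_i(t_1)$, which by (12) is at least $\nu\,\mathbb E(w-\Psi)(Y_{t_1})$. It has $Q=0$ on $[t,t_1]$, so (13) proves the claim.

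Taking $t=0$ proves (a).

*(b)* For a near-optimal policy, (20) gives

$$
\mathbb E\int_t^{t'}Q\,ds\le3\nu^2+6a_t\psi(t),\qquad t\le t'. \tag{21}
$$

At $t=0$ this is the control estimate in (17).

Let $\hat p$ be the law of $I$ and let $D=\mathbb ER^0$. For $x\in\mathbb R^m$ and $\lambda\in[1/2,2]$, the process with coordinates

$$
y_i+x_i+M_i(t)-\lambda\int_0^t|u-v_i(z)|^2ds
$$

has the form (8), with all controls multiplied by $\sqrt\lambda$. The upper-bound argument from (a), applied to this process, yields

$$
J/\nu+x\cdot\hat p-(\lambda-1)D\le w_\lambda(y+x)+C\nu .
$$

We also know that $J/\nu\ge w(y)-C\nu$.

Taking $\lambda=1$ and using (11) gives $x\cdot(\hat p-p)\le C|x|^2+C\nu$. Taking $x=0$ and expanding $w_\lambda$ gives $(\lambda-1)(h-D)\le C(\lambda-1)^2+C\nu$. The choices $|x|=\sqrt\nu$ and $\lambda=1\pm\sqrt\nu$ finish the proof of (b).

*(c)* When $f\equiv0$, setting $u=0$ in (5) gives $|v_i(z)|^2=d$. Any path can be retimed to have $|u|=\sqrt d$, and

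$$
d+|u|^2=2\sqrt d\,|u|+(\sqrt d-|u|)^2 .
$$

Hence optimal trips cost $2d$ per unit time, and $R^t\ge\int_t^T(\sqrt d-|u|)^2ds$. With $Z_t=\int_0^t(d-|u|^2)\,ds$, it follows that, in rescaled time,

$$
2d\,\mathbb E[T-T_I]=D+\mathbb EZ_T .
$$

Let $N=b^{-1}\log(1/\nu)$. By (b), it suffices to prove $\mathbb EZ_T=h+O(\sqrt{\nu N})$.

We first bound the contribution after time $N$. By (13), $\dot\psi\le\mathbb EQ-2b\psi$. Estimate (21) at $t=0$ therefore gives $\psi(N)\le C\nu$. Applying (21) again at $t=N$, and then the differential inequality, we obtain

$$
\mathbb E\int_N^{t'}Q\,ds\le C\nu^2N,\qquad
\psi(t')\le C\nu^2N,\qquad
\int_N^{t'}\psi\,ds\le C\nu .
$$

Lemma 2 at time $t'$, with (15) and the second line of (20), gives

$$
\mathbb ER^{t'}\le2\nu^2+4\psi(t')\le C\nu^2N .
$$

In particular, $\mathbb ET\le C/\nu$. On $[N,t']$, (12) gives $d-|\bar u|^2=\sum_{i<j}p_ip_j\Gamma_{ij}(t)\le C\Psi$, so $\big|d-|u|^2\big|\le C\Psi+C\sqrt Q$. By Cauchy–Schwarz,

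$$
\mathbb E|Z_T-Z_N|\le C\nu+C\sqrt{t'\nu^2N}+C\sqrt{\mathbb ET\;\mathbb ER^{t'}}\le C\sqrt{\nu N}.
$$

It remains to evaluate $\mathbb EZ_N$. For $|\theta|\le1/2$ and $\lambda=1/(1-\theta)$,

$$
|u-v_i(z)|^2+\theta(d-|u|^2)+\lambda\theta^2d=\big|\lambda^{-1/2}u-\lambda^{1/2}v_i(z)\big|^2 .
$$

Thus $Y_t-(\theta Z_t+d\lambda\theta^2t)\mathbf 1$ has the form (8) with vectors $\sqrt\lambda\,v_i$. Its upper barrier in Lemma 1 gives

$$
\mathbb E\max_iY_i(N)-\theta\,\mathbb EZ_N\le w_\lambda(y)+C\nu+C\theta^2N .
$$

By (12) and (20), $\mathbb E\max_iY_i(N)\ge J/\nu-2\psi(N)\ge w(y)-C\nu$. Therefore

$$
\theta\,(h-\mathbb EZ_N)\le C\nu+C\theta^2N .
$$

Taking $\theta=\pm\sqrt{\nu/N}$ completes the proof. ∎

By (17) and Gronwall's inequality, the rescaled net values of near-optimal policies converge to the limit dynamics on bounded intervals. To leading order, the problem in $(z,\mu,P)$ is solved by $m$ deterministic planning problems and equation (10), which has $m-1$ effective variables.

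The proof uses only that $\mu$ is a continuous martingale with covariance rate $\nu S_t$, where $S_t$ is bounded and $\|S_t-S\|\le Ct$ in the original time. It therefore also covers Brownian rewards tracked by a steady-state filter with constant sensing. In that setting, after a change of units, small $\nu$ means that the targets are distant.

## IV. Choice and Delay Across Target Geometries

We now study the limiting choice rule $p$ and the hesitation coefficient $h$. For a nonempty set $A$ of targets, let $w_A$ be the solution of (10) when only $A$ is available, with $w_{\{i\}}=y_i$. By (14), $w_A\le w$.

### A. Logit Choice and the Hick–Hyman Law

**Theorem 2** (Entropy law). For every $y$,

$$
0<\Theta_-H(p(y))\le h(y)\le\Theta_+H(p(y)).
$$

The identity $p=\nabla L_\Theta$ holds on $\mathbb R^m$ if and only if $\Theta_{ij}=\Theta$ for all pairs. In that case $w=L_\Theta$ and $h=\Theta H(p)$. In particular, this is always so for two targets.

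*Proof.* Fix $p=p(y)$. By convexity, $h(y)=\inf_x[w(x)-p\cdot x]$. Also,

$$
\inf_x\,[L_\Theta(x)-p\cdot x]=\Theta H(p).
$$

The two bounds on $h$ now follow from Proposition 1. Moreover, $h\ge w-\max_iy_i>0$, which forces $H(p)>0$.

If all temperatures agree, Proposition 1 gives $w=L_\Theta$. Conversely, if $p=\nabla L_\Theta$, then (10) becomes

$$
\sum_{i<j}p_ip_j\Big(\frac{\Lambda_{ij}}{2\Theta}-\Gamma_{ij}\Big)=0
$$

for every positive probability vector $p$. Letting $p\to(e_i+e_j)/2$ gives $\Theta_{ij}=\Theta$. ∎

For $f\equiv0$ we have $\Gamma_{12}=4d\sin^2(\vartheta/2)$. Theorems 1 and 2 then give the delay formula in §I.

An entropy upper bound also holds at every precision $\nu$. Minimizing over $x$ in Lemma 2 at $t=0$ gives $\mathbb EM_I(T)-D/2\le\Theta_1H(\hat p)$. By (15), a policy at least as good as immediate commitment has $\mathbb EM_I(T)\ge D$. Its expected cost of hesitation is thus at most $2\nu\Theta_1H(\hat p)$.

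As an example, take the linear model of [1]: $\dot z=u$ on $[-\varepsilon,\varepsilon]$, with a known reward $K_2$ at $-\varepsilon$ and $u_{\max}>\sqrt{d/c}$. Let $\mu$ and $P_0$ now denote the estimate and prior variance of the uncertain reward. Then $\Gamma_{12}=4d$ and $\Lambda_{12}=P_0^2/\sigma^2(z_0)$, and (16) becomes

$$
\dot z=\sqrt{\frac dc}\,\tanh\!\Big(\frac{4d}{\nu\Lambda_{12}}\big[4\sqrt{cd}\;z+\mu-K_2\big]\Big). \tag{22}
$$

This has the form of the nonlinear opinion dynamics of [20] without the leak term. Those dynamics were the second model in [1]. Their saturation, self-reinforcement, and bias $\mu-K_2$ all arise here from optimizing the first model.

### B. Effect of Target Directions

Suppose the reward estimates fluctuate independently and at equal rates. The temperatures then differ only through geometry, and $\Theta_+$ belongs to the pair of targets with the closest controls.

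A choice rule is *regular* if adding an alternative never raises the probability of an existing one. Every random utility model is regular.

**Theorem 3** (Independent evidence). Suppose $S$ is a multiple of the identity, and recall that $k$ is the control dimension.

(a) For any number of targets,

$$
\Theta_+\log2\le h(0)\le\sup_yh(y)\le2k\,\Theta_+ .
$$

(b) If the $v_i$ are pairwise equidistant, choice is logit at a common temperature on every subset of targets. Otherwise, there are three targets, labeled $1,2,3$, for which

$$
\sup_y\frac{\partial_3w_{\{1,2,3\}}(y)}{\partial_3w_{\{2,3\}}(y)}=\infty .
$$

In particular, regularity fails whenever $m>k+1$.

*Proof.* Dividing (10) by a constant, we may take $S$ to be the identity, so that $\Theta_{ij}=1/\Gamma_{ij}$.

*(a)* For the closest pair $\{i,j\}$, we have $h(0)=w(0)\ge w_{\{i,j\}}(0)=\Theta_+\log2$.

For the upper bound, rescale so that $\min\Gamma_{ij}=\Theta_+=1$. With $\bar u=\sum_ip_iv_i$, the limit dynamics have generator

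$$
\mathcal L=\tfrac12\Delta-\sum_i|\bar u-v_i|^2\partial_i .
$$

Differentiate (10), using $\partial\Phi/\partial p_i=|\bar u-v_i|^2+\Phi$ and $D^2w\,\mathbf 1=0$. This gives $\mathcal Lp_j=0$. Since $w\ge y_j$, the function $p_j$ is not identically zero, so it is positive by the strong maximum principle.

Next, $\mathcal Lw=0$ and $\mathcal L(y\cdot p)=-\Phi+\Delta w=\Phi$, so $\mathcal Lh=-\Phi$. By Cauchy–Schwarz,

$$
\mathcal LH(p)=-\frac12\sum_j\frac{|\nabla p_j|^2}{p_j}\le-\frac12(\Delta w)^2=-2\Phi^2. \tag{23}
$$

We relate $H$ to $\Phi$ by the standard smoothing argument for discrete entropy [21, Ch. 8]. Draw $v_i$ with probability $p_i$, and add an independent uniform point of the centered cube of side $k^{-1/2}$. The translated cubes have disjoint interiors. The sum therefore has differential entropy $H(p)-\frac k2\log k$, and its total variance is $\Phi(p)+\frac1{12}$. An isotropic Gaussian maximizes entropy at a given total variance, so

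$$
H(p)\le\frac k2\log\Big(2\pi e\big(\Phi(p)+\tfrac1{12}\big)\Big).
$$

When $H\ge k$, this implies $\Phi\ge e^{2H/k}/22$.

The function $F(x)=-\frac{11k}{2}e^{-2x/k}$ is negative, increasing, and concave. By (23), $\mathcal LF(H(p))\le-\Phi$ wherever $H\ge k$. Let $\tau$ be the first time at which $H(p(Y))\le k$. Then

$$
\mathbb E\int_0^\tau\Phi\,dt\le-F(k)<k,
$$

and $\tau$ is finite because $\Phi$ is bounded away from zero before it. By Theorem 2, $h$ is bounded and $h(Y_\tau)\le k$. Hence

$$
h(y)=\mathbb E\int_0^\tau\Phi\,dt+\mathbb Eh(Y_\tau)\le2k .
$$

*(b)* The equidistant case follows from Theorem 2, and it requires $m\le k+1$. Otherwise, choose a triple that is not equilateral and label it so that $\Gamma_{13}\le\Gamma_{12}$ and $\Gamma_{13}<\Gamma_{23}$. Abbreviate $w_{123}=w_{\{1,2,3\}}$, and similarly for pairs. Put

$$
\phi(x)=w_{123}(0,0,-x)-w_{12}(0,0).
$$

The drifts in the limit dynamics are bounded. Applying (14), and letting first $x\to\infty$ and then $t\to\infty$, shows that $\phi(x)\to0$. Since $\partial_3w_{23}(0,-x)\le e^{-\Gamma_{23}x}$, a bounded ratio in the statement would imply, by integration, that

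$$
\phi(x)\le Ce^{-\Gamma_{23}x}. \tag{24}
$$

Run the frozen process from $(0,0,-x)$ with the feedback that is optimal for $\{1,2\}$. Then $w_{12}(Y)$ is a martingale and $w_{123}(Y)$ is a supermartingale. Since $w_{123}\ge\max(w_{12},y_3)$, for every $t$ we have

$$
\phi(x)\ge\mathbb P(E),\qquad E=\{Y_3(t)\ge w_{12}(Y_t)+1\}.
$$

Fix $\zeta>0$. Let $\widetilde{\mathbb P}$ be the law under which $M$ has drift $\beta=(-\Gamma_{13},-\zeta,\Gamma_{13})$, and let $\widetilde M_t=M_t-\beta t$. Under this law, $Y_1-Y_2$ is an autonomous diffusion, independent of $x$. Its drift tends to $\Gamma_{12}-\Gamma_{13}+\zeta>0$ at $+\infty$, so it escapes to $+\infty$ with positive probability.

On that event, $u\to v_1$ and $w_{12}(Y)-Y_1\to0$, and

$$
\frac{Y_3(t)+x-Y_1(t)}{t}\to2\Gamma_{13}-\Gamma_{13}=\Gamma_{13}.
$$

Take $t=(1+\zeta)x/\Gamma_{13}$. The $\widetilde{\mathbb P}$-probability of $E\cap\{\beta\cdot\widetilde M_t\le\zeta t\}$ is then bounded away from zero as $x\to\infty$. On $\mathcal F_t$, we have $d\mathbb P/d\widetilde{\mathbb P}=\exp(-\beta\cdot\widetilde M_t-|\beta|^2t/2)$. Therefore

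$$
\liminf_{x\to\infty}\frac{\log\phi(x)}x\ge-\frac{(1+\zeta)(\Gamma_{13}^2+\zeta^2/2+\zeta)}{\Gamma_{13}} .
$$

As $\zeta\to0$, the right side tends to $-\Gamma_{13}>-\Gamma_{23}$, contradicting (24). ∎

For example, let $m$ equally valued targets be evenly spaced on a circle around a planar integrator. Then $\min\Gamma_{ij}=4d\sin^2(\pi/m)$, so the leading coefficient of the delay grows like $m^2$. For equidistant controls at a fixed temperature, it grows like $\log m$, as in Hick's law.

### C. Successive Binary Decisions

Finally, let $S$ be general and split the targets into two nonempty groups $A$ and $B$. Put $\Gamma=\min_{i\in A,j\in B}\Gamma_{ij}$. We call the split *$\delta$-clustered* if $\Gamma_{ij}\le\delta^2\Gamma$ whenever $i$ and $j$ belong to the same group.

Regard $q_A=\nabla w_A$ and $q_B=\nabla w_B$ as vectors in $\mathbb R^m$. The groups' own feedbacks are $\bar u_A=\sum_iq_{A,i}v_i$ and $\bar u_B=\sum_iq_{B,i}v_i$. Define

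$$
\Theta(y)=\frac{(q_A-q_B)^\top S(q_A-q_B)}{2\Gamma},\qquad
\alpha(y)=\frac1{1+e^{-(w_A-w_B)/\Theta(y)}} .
$$

The *leading* group is the one with the larger of $w_A$ and $w_B$. Its feedback is denoted by $\bar u_{\rm lead}$.

**Theorem 4** (Binary reduction). There are $\delta_0,b',C>0$, depending only on $m$ and $S$, such that the following holds for every $\delta$-clustered split with $\delta\le\delta_0$ and every $y$.

(a) The choice between the groups is approximately logit:

$$
\big|w-L_{\Theta(y)}(w_A,w_B)\big|\le\frac{C\delta}{\Gamma},\qquad
\big|p-\alpha q_A-(1-\alpha)q_B\big|\le C\sqrt\delta .
$$

(b) Let $r\ge1$ and $t=r/\Gamma^2$. In the limit dynamics, the leading group changes after time $t$ with probability at most $Ce^{-b'r}$. Moreover,

$$
\Gamma\,\mathbb E\int_t^\infty c|u-\bar u_{\rm lead}|^2ds\le Ce^{-b'r},
$$

$$
\mathbb E|q_A(Y_t)-q_A(y)|+\mathbb E|q_B(Y_t)-q_B(y)|\le C\delta^2r .
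$$

*Proof.* Replacing $Y(t)$ by $\Gamma Y(t/\Gamma^2)$, we may assume $\Gamma=1$. Let $v_A$ and $v_B$ be controls attaining the minimum in its definition. For the frozen process, put $X=(w_A(Y),w_B(Y))$. By (9) and (10), under every control,

$$
dX_A=q_A\cdot dM-|u-\bar u_A|^2dt, \tag{25}
$$

and likewise for $B$. Thus $X$ is itself a two-target process of the form (8). By (11), $q_A$ and $q_B$ are Lipschitz with constant $C\delta^2$. Also, $\bar u_A$ and $\bar u_B$ lie within $\delta$ of $v_A$ and $v_B$.

For $\delta\le1/4$ we have $|\bar u_A-\bar u_B|\ge1/2$, while $X_A-X_B$ has variance rate at most $2\|S\|$. Set $\Theta_1=8\|S\|$. By (9), $L_{\Theta_1/2}(X)$ is a supermartingale under every control. Hence (14) gives

$$
\max(X_A,X_B)\le w(Y)\le L_{\Theta_1/2}(X). \tag{26}
$$

*(a)* Apply Lemma 1 to $X$, with $\delta$ in place of $\nu$. As reference data, take $v_A$, $v_B$, and the initial covariance rate of $X$. The corresponding solution of (10) is $L_{\Theta(y)}$. Since $q_A$ and $q_B$ have disjoint supports, $\Theta(y)$ is bounded above and below by positive constants.

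Let $\tau$ be the first time at which $|M|=1/\delta$. For controls in the convex hull of the $v_i$ and $t\le\tau$, the coefficient error of $X$ satisfies

$$
\xi_t\le C\delta+C\delta^2|Y_t-y|\le\kappa_0\delta(1+t).
$$

So (13) holds up to $\tau\wedge t_1$. Since $t_1\le C/\delta$, Doob's inequality gives $\mathbb P(\tau<t_1)\le C\delta$.

By (12) and (26), $w(Y)$ lies between the two barriers at time $t_1$, and within $C$ of both at earlier times. Each barrier starts within $C\delta$ of $L_{\Theta(y)}(X_0)$. We now apply optional stopping at $\tau\wedge t_1$ twice.

In the limit dynamics, $w(Y)$ is a martingale and the upper barrier is a supermartingale. This gives $w(y)\le L_{\Theta(y)}(X_0)+C\delta$. Under the feedback that makes $Q=0$ for $X$, the lower barrier is a submartingale and $w(Y)$ is a supermartingale. This gives $w(y)\ge L_{\Theta(y)}(X_0)-C\delta$.

For the gradient, fix $y$ and let $F(x)=L_{\Theta(y)}(w_A(x),w_B(x))$. We have $|\Theta(x)-\Theta(y)|\le C\delta^2|x-y|$ and $0\le\partial_\Theta L_\Theta\le\log2$. Thus $|w-F|\le C\delta$ on the unit ball around $y$. Both functions have Hessians bounded by $C$. A difference quotient with step $\sqrt\delta$ gives $|\nabla w(y)-\nabla F(y)|\le C\sqrt\delta$, as claimed.

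*(b)* In the limit dynamics, let $\Xi=L_{\Theta_1}(X)-w(Y)$ and $\pi=\nabla L_{\Theta_1}(X)$. By (26), $0\le\Xi\le4\Theta_1\pi_A\pi_B$, and $\Xi\ge\frac12\Theta_1\log2$ whenever $X_A=X_B$. Put

$$
\omega=\pi_A|u-\bar u_A|^2+\pi_B|u-\bar u_B|^2 .
$$

Then $\omega\ge\pi_A\pi_B/4$ and $\omega\ge|u-\bar u_{\rm lead}|^2/2$. By (25) and Itô's formula,

$$
\mathcal A\Xi\le\frac{\pi_A\pi_B}8-\omega\le-\frac\omega2\le-\frac{\Xi}{32\Theta_1}.
$$

Hence $\mathbb E\Xi_t\le Ce^{-b't}$. The maximal inequality for nonnegative supermartingales bounds the probability of a tie after $t$, and so of a change of leader. Integrating $\mathcal A\Xi\le-|u-\bar u_{\rm lead}|^2/4$ gives the control estimate. The last estimate follows from the Lipschitz bounds on $q_A$ and $q_B$, because $\mathbb E|Y_t-y|\le Ct$ for $t\ge1$. ∎

When $1\ll r\ll\delta^{-2}$, the agent has selected a group, while its preferences within the groups have hardly changed. It then steers almost as if the other group were absent. If the targets are the leaves of a binary tree whose splits are all $\delta$-clustered, iterating (a) expresses each choice probability as a product of binary logit probabilities, up to $O(\sqrt\delta)$. The time scale $\Gamma^{-2}$ is shortest for the widest split. For such configurations, successive binary decisions like those observed in [6] follow from optimality.

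Theorem 4 also gives a large decoy effect. Take $A=\{1,2\}$, $B=\{3\}$, $\Gamma=1$, $\Gamma_{12}=\delta^2$, and $y=(0,0,1/\delta)$. Without target 2, the probability of choosing target 1 tends to $0$ as $\delta\to0$. With target 2, the value $w_A$ is of order $\delta^{-2}$, and that probability tends to $1/2$. The agent prefers the direction in which it can keep learning cheaply.

## V. Conclusion

Under slow learning, optimal hesitation depends on the dynamics only through the distances between the single-target controls. It depends on the observations only through the initial covariance rate of the reward estimates. When these two geometries match, as they always do for two targets, choice is logit and the cost of hesitation is proportional to entropy. When they do not, an optimal agent can display decoy effects, and it resolves clustered alternatives one split at a time.

The expansions are asymptotic in $\nu$ and use quadratic effort. They do not cover a fixed sampling interval, or the attention-controlled model of [1], in which the control enters nonlinearly. They also do not produce the critical bifurcation angle reported in [6]. By Theorem 1, exploiting spatial variation in sensing gains only $O(\nu^2)$ in this regime. Describing the information-gathering detours found in [1] therefore requires the next term of the expansion, or a regime with faster learning.
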